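# From Approximation Error to Attribution Error: Revisiting Unbiased Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Taylor attribution framework of Deng et al. explains a network by attributing an approximation of it, and it recommends baselines that offset every feature in the same way. It leaves open whether a small approximation error then gives a small attribution error. We answer this question for uniformly distributed inputs and $L^p$ errors, $1<p<\infty$. Our main theorem concerns Expected Gradients with independent offsets drawn from a regular density, such as any log-concave one. The error is amplified by a factor bounded in the number $n$ of features if and only if the offsets have mean zero. Otherwise the factor is $\sqrt n$ up to logarithms, and for constant offsets it is infinite. Moreover, Gaussian offsets give the factor $\max\{p-1,1/(p-1)\}$, and no method that follows the framework's three principles, linear or not, does better in high dimension. Finally, we bound the error of the order-$K$ Taylor reformulation by the Taylor remainder, independently of $n$.

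## 1 Introduction

An attribution method explains a prediction by dividing it among the input features. Deng et al. (2021) place seven such methods in one framework, in which the model is expanded at the input $x$ and the Taylor terms are shared among the features. They derive three principles from it: the approximation error should be low, each term should go to the features that it contains, and the baseline $x+\Delta$ should be unbiased. The last means that the offsets $\Delta_i$ are alike across features, and constant, uniform and Gaussian offsets are given as examples. Of the seven methods, only Expected Gradients meets all three principles.

The framework replaces the model twice. A ReLU network is replaced by a softplus network, and the latter by its Taylor polynomial. Both steps are justified by closeness of outputs. Attributions, however, are computed from derivatives, which can differ greatly between functions with close values. This raises three questions.

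**Transfer**: *does a low approximation error force a low attribution error?*

**Selection**: *for which unbiased baselines does it do so in high dimension?*

**Optimality**: *could another method that follows the principles do better than Expected Gradients?*

There are two obstacles. The first (**Ch1**) is that Expected Gradients is a singular integral operator in $n$ variables. For Gaussian offsets it is a projection of a martingale transform. That representation is not available for uniform or skewed offsets, and standard kernel estimates deteriorate with $n$. The second (**Ch2**) is that the principles do not determine the method, so a lower bound must cover every way of sharing the terms.

We address Ch1 by proving a one-dimensional inequality for complex perturbations of the noise law, which passes to products of $n$ features. We address Ch2 by reducing an arbitrary method to the Shapley value on the discrete cube. Our contributions are as follows.

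- We determine the error amplification of Expected Gradients for every regular offset law. It is bounded for centred laws and is $n^{1/2+o(1)}$ for all others.
- We find the smallest dimension-free amplification that the three principles allow. Gaussian, Laplace and logistic offsets attain it.
- We prove that the Taylor remainder controls the error of the Taylor reformulation, with the sharp constant for Gaussian offsets.

## 2 An Error Amplification Framework

This section defines the errors and states the principles in the form that we use. Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $f,\ g$ | Model and its approximation |
| $\mu,\ \sigma$ | Offset law and noise level |
| $\Delta$ | Baseline minus input |
| $a_if(x)$ | Attribution of feature $i$ at input $x$ |
| $\kappa_p(a)$ | Amplification factor of the method $a$ |
| $\epsilon_K(x,\Delta)$ | Taylor approximation error of order $K$ |
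| $p',\ p^*$ | $p/(p-1)$ and $\max\{p,p'\}$ |

*Table 1: Main symbols.*

### 2.1 Models and Baselines

A model is a real Lipschitz function on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. The norm $\|\cdot\|_p$ is taken over a uniformly distributed input, and $1<p<\infty$ throughout.

Following the third principle, the baseline is $x+\Delta$ with $\Delta=\sigma Y$ and $\sigma>0$. The coordinates of $Y$ are independent of each other and of $x$, and they share a law $\mu$ with finite mean. Integrated Gradients (Sundararajan, Taly, and Yan 2017) and Expected Gradients (Erion et al. 2019) are

$$
\mathrm{IG}_if(x,\Delta)=-\Delta_i\int_0^1\partial_if(x+t\Delta)\,dt,\qquad 
\mathrm{EG}_if(x)=\mathbb E_\Delta\,\mathrm{IG}_if(x,\Delta).
$$

A network on the box $[0,\pi]^n$ becomes a model by reflection in the faces. For symmetric $\mu$, Expected Gradients commutes with these reflections. Its upper bounds below then hold unchanged for inputs uniform on the box.

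### 2.2 Attribution Methods

A method $a$ maps each model $f$ to functions $a_1f,\dots,a_nf\in L^p$. We call it *principled* if it has the following two properties.

- **(P1)** $\sum_ia_if(x)=f(x)-\mathbb Ef(x+\Delta)$.
- **(P2)** $a_i(f+h)=a_if$ whenever $h$ does not depend on $x_i$.

Property (P1) is the first principle with zero error. Property (P2) is the part of the second principle which says that terms without $x_i$ have no bearing on $a_i$. We assume neither linearity nor symmetry. Expected Gradients is principled.

### 2.3 The Amplification Factor

Saliency maps are often read by comparing a region, such as a bounding box, with its complement. We therefore measure errors on the *contrasts* $\sum_is_ia_i$ with $s\in\{\pm1\}^n$, and define

$$
\kappa_p(a)=\max_{s\in\{\pm1\}^n}\ \sup_{f\ne g}\ \frac{\big\|\sum_is_i(a_if-a_ig)\big\|_p}{\|f-g\|_p}.
$$

The total attribution of a fixed region, or of one feature, is the average of two contrasts. Its error is therefore also at most $\kappa_p(a)\|f-g\|_p$.

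### 2.4 Two Classes of Offset Laws

The law $\mu$ is *self-decomposable* if, for every $0<c<1$, $Y_1$ has the law of $cY_1$ plus an independent variable. Gaussian, Laplace and logistic laws are of this kind. Uniform laws are not.

We call $\mu$ *regular* if it has variance one and a density $\rho$ of bounded variation with $\int(1+|y|)^4\,|d\rho|(y)<\infty$. After scaling, this includes every log-concave density and every compactly supported density of bounded variation.

## 3 Revisiting Unbiased Baselines

We first treat Expected Gradients under each kind of offset. We then compare it with all principled methods and turn to Taylor reformulations. The proofs are in Appendix A.

### 3.1 Amplification under Each Baseline

**Constant offsets.** The most literal unbiased baselines take $\Delta_i=c$, or $\Delta_i=\pm c$ at random.

**Theorem 1.** *If $n\ge2$ and $\Delta_1$ has an atom outside $2\pi\mathbb Z$, then $\kappa_p(\mathrm{EG})=\infty$.*

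Thus the three principles alone do not make approximation safe.

**Gaussian offsets.** These belong to a class for which martingale methods apply.

**Theorem 2.** *If $\mu$ is symmetric and self-decomposable, then $\kappa_p(\mathrm{EG})\le p^*-1$ for all $n$ and $\sigma$.*

In particular, mean square error is not amplified at all.

**Uniform and general offsets.** The next theorem is our main result.

**Theorem 3.** *Let $\mu$ be regular with mean $b$, and put $R=1+|b|\sqrt n$.*

*(a) There is $C=C(p,\mu)$ such that, for all $n$ and $\sigma$,*
$$\kappa_p(\mathrm{EG})\le C\,R\,(1+\log R)^C.$$
*For $p=2$ the logarithmic factor can be omitted.*

*(b) For every fixed $\sigma$,*
$$\liminf_{n\to\infty}\frac{\kappa_p(\mathrm{EG})}{\sqrt n}\ge\sqrt{\pi/2}\,|b|.$$

*Hence $\kappa_p(\mathrm{EG})$ is bounded in $n$ if and only if $b=0$.*

Skewness and jumps of the density cost only a constant. A nonzero mean costs a factor $\sqrt n$, at every fixed noise level.

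### 3.2 Comparison with All Principled Methods

**Theorem 4.** *There are numbers $\beta_{p,n}$, depending only on $p$ and $n$ and tending to $p^*-1$ as $n\to\infty$, with the following property. Whenever $\mu$ has a density, every principled method on $n$ features satisfies $\kappa_p(a)\ge\beta_{p,n}$.*

So the constant of Theorem 2 is sharp. It cannot be improved by changing the density, the noise level or the rule for sharing terms, even if these choices depend on $n$.

### 3.3 Taylor Reformulations

So far one approximation $g$ has served all inputs, as when softplus replaces ReLU. A Taylor polynomial changes with the input, so it needs a separate statement. For smooth $f$ and $D=\Delta\cdot\nabla$, let

$$
\epsilon_K(x,\Delta)=f(x+\Delta)-\sum_{k=0}^K\frac{D^kf(x)}{k!},\qquad
e_i(x,\Delta)=\mathrm{IG}_if(x,\Delta)+\sum_{k=1}^K\frac{\Delta_i\partial_iD^{k-1}f(x)}{k!}.
$$

Here $e_i$ is the difference between Integrated Gradients and its order-$K$ reformulation, which shares each Taylor monomial in proportion to its exponents (Deng et al. 2021, Theorem 5). Write $s\Delta=(s_i\Delta_i)_i$.

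**Theorem 5.** *Let $K\ge1$ and $s\in\{\pm1\}^n$.*

*(a) There is $C=C(p,K)$ such that, for all $n$ and every $\Delta\in\mathbb R^n$,*
$$\Big\|\sum_is_ie_i(\cdot,\Delta)\Big\|_p\le C\big(\|\epsilon_K(\cdot,\Delta)\|_p+\|\epsilon_K(\cdot,s\Delta)\|_p\big).$$

*(b) If $\Delta\sim N(0,\sigma^2I)$, then*
$$\Big\|\sum_is_i\,\mathbb E_\Delta e_i\Big\|_p\le(p^*-1)\,\|\mathbb E_\Delta\epsilon_K\|_p.$$
*For each $K$ and $\sigma$, no smaller constant works for all $n$, $s$ and $f$.*

Deng et al. observed a correlation between the two errors in their experiments. Part (a) gives a guarantee: for symmetric $\mu$, the offsets $s\Delta$ and $\Delta$ have the same law, so the expected attribution error is at most $2C$ times the expected approximation error. The second term in (a) is necessary, as Section 4 shows.

### 3.4 A Refined Principle for Baselines

Table 2 summarizes the results on $\kappa_p$. They suggest adding two requirements to the third principle.

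**Centring:** the offsets should have mean zero.

**Spreading:** the offsets should have a regular density, and preferably a symmetric self-decomposable one.

| Offset law | Amplification of Expected Gradients |
|---|---|
| Constant, or random sign | Infinite for $n\ge2$ |
| Regular, nonzero mean | $n^{1/2+o(1)}$, and $\Theta(\sqrt n)$ for $p=2$ |
| Regular, mean zero | Bounded in $n$ and $\sigma$ |
| Centred Gaussian, Laplace, logistic | Tends to the optimum $p^*-1$ |

*Table 2: Baselines that treat all features alike can behave very differently.*

## 4 Worked Examples

The following examples are computed in closed form.

**A slightly shifted Gaussian.** Let $\mu=N(b,1)$ and $n=2k$. Take $f-g=\cos(x_1+\dots+x_k-x_{k+1}-\dots-x_n)$. By (9) below, the contrast of the two halves amplifies this error by exactly $|b|\sqrt{\pi k}\,\operatorname{erf}(\sigma\sqrt k)$. For a $224\times224\times3$ image, $b=0.1$ and $\sigma\ge0.01$, this exceeds $48$. For $b=0$ we have $\kappa_2\le1$.

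**Uniform offsets.** Let $\Delta_i$ be uniform on $[-c,c]$ with $0<c<\pi$, and choose a positive integer $N$ with $\sin Nc<0$. The error $\cos Nx_1$ is multiplied by $1-\sin(Nc)/(Nc)>1$. Uniform offsets are therefore stable, but they are not optimal at $p=2$.

**A single baseline.** Let $\Delta=(c,c)$ with $c\neq0$, $s=(1,-1)$ and $f=\cos((N+1)x_1-Nx_2)$. Then $e_1-e_2=-(2N+1)\epsilon_K$. The Taylor error at one baseline does not control the attribution error at that baseline.

## 5 Related Work

Deng et al. (2023) extend the Taylor framework to fourteen methods. Lundstrom and Razaviyayn (2023) prove convergence of Integrated Gradients along softplus approximations. Lin, Covert, and Lee (2023) bound the response of removal-based attributions to model perturbations. A recent preprint (arXiv:2612.43029) derives sharp guarantees for global feature importance from prediction error and relates them to a martingale inequality. Property (P2) is the marginality axiom of Young (1985). We know of no earlier classification of offset laws by error amplification.

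Theorem 2 adapts known harmonic analysis. For Gaussian offsets it is in substance the bound for second-order Riesz transforms of Nazarov and Volberg (2004) and Bañuelos and Méndez-Hernández (2003), which Bañuelos and Bogdan (2007) extended to Lévy processes. Geiss, Montgomery-Smith, and Saksman (2010) proved sharpness for the Riesz transforms, and Domelevo and Petermichl (2014) treated discrete versions. Theorem 4 extends the lower bound to all principled methods. Its last step uses the separation of scales of Bourgain (1983).

The closest analytic results to Theorem 3 are dimension-free maximal inequalities. These include Carbery (1986), the theorem of Bourgain (2014) for cubes, its elementary proof by Mirek, Szarek, and Wróbel (2026), and an extension to unconditional bodies (arXiv:2612.25621). They concern averages, whereas Expected Gradients integrates one family of averages against another. Our Lemma 3 follows the bootstrap of Duoandikoetxea and Rubio de Francia (1986); see also Mirek, Stein, and Zorin-Kranich (2020). Extracting a coefficient from a holomorphic tensor product goes back to Pisier (1982), and our summation is that of Young (1936). The one-dimensional inequality in Lemma 2 is what allows skewed and non-centred laws.

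## 6 Conclusion and Future Work

Whether an approximation may be attributed in place of a model depends on the baseline. Among regular offset laws, Expected Gradients has a dimension-free guarantee exactly for the centred ones. Gaussian offsets give the best such guarantee available to any principled method.

The results concern uniform inputs and exact expectations over baselines. General data distributions and sampling error are not covered. We also leave open the logarithm in Theorem 3 for $p\ne2$ and $b\ne0$, and the classification of atomless laws that are not regular.

## Appendix A: Proof of Theorems

### Preliminaries

Besides the inequalities of Doob and Khintchine and complex interpolation of the spaces $L^p(\ell^q)$, we use three classical results.

**(F1)** For real martingale differences $d_k$ and constants $s_k\in[-1,1]$,
$$\Big\|\sum s_kd_k\Big\|_p\le(p^*-1)\Big\|\sum d_k\Big\|_p.$$
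The constant is sharp already for $s_k=\pm1$ and $d_k=r_kF_k(r_1,\dots,r_{k-1})$, where the $r_k$ are independent uniform signs (Burkholder 1984; Hytönen et al. 2016, Chapter 4).

**(F2)** If $\psi$ is the characteristic function of a self-decomposable law and $0\le c<1$, then $\psi$ has no zeros, and $\psi(\xi)/\psi(c\xi)$ is an infinitely divisible characteristic function (Sato 1999, §15).

**(F3)** Let $m$ be smooth on $\mathbb R^2$ with $|\partial^\alpha m(w)|\le M|w|^{-|\alpha|}$ for $|\alpha|\le2$, and let $\ell:\mathbb Z^n\to\mathbb R^2$ be additive. Then the operator with symbol $m\circ\ell$ has norm at most $C_pM$ on $L^p(\mathbb T^n)$. This is Mikhlin's theorem combined with the homomorphism theorem for multipliers (Edwards and Gaudry 1977).

For fixed $n$, Expected Gradients is continuous from $W^{1,p}$ to $L^p$. It therefore suffices to prove its upper bounds on trigonometric polynomials.

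Let $\psi(\xi)=\mathbb Ee^{\mathrm i\xi Y_1}$, and let $\phi(\xi)=\prod_i\psi(\xi_i)$ for $\xi\in\mathbb R^n$. For a set $S$ of features, $\xi_S$ denotes $\xi$ with the other coordinates set to zero. Put $A^S_tf(x)=\mathbb Ef(x+tY_S)$, which has symbol $\phi(t\xi_S)$. By independence,

$$
\sum_{i\in S}\mathrm{EG}_i=-\int_0^\sigma A_t^{S^c}\,dA_t^S,\quad\text{with symbol}\quad
m_S(\xi)=-\int_0^\sigma\phi(t\xi_{S^c})\,\partial_t\phi(t\xi_S)\,dt. \tag{1}
$$

A real operator with symbol $m$ multiplies the $L^p$ norm of $\cos(\xi\cdot x)$ by $|m(\xi)|$. Hence $\kappa_p(\mathrm{EG})$ is at least $|m_S(\xi)-m_{S^c}(\xi)|$, and at least $|m_S(\xi)|$, for all $\xi\in\mathbb Z^n$.

### Proof of Theorem 1

Take $\xi=(N+1,-N,0,\dots,0)$. By dominated convergence, as $N\to\infty$,

$$
\frac{m_{\{1\}}(\xi)}{N+1}=-\mathbb E\Big[\mathrm i\Delta_1\int_0^1e^{\mathrm it(\Delta_1+N(\Delta_1-\Delta_2))}dt\Big]\longrightarrow\mathbb E\big[(1-e^{\mathrm i\Delta_1})\mathbf 1_{\Delta_1=\Delta_2}\big].
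$$

The atom makes the real part of the limit positive. So $m_{\{1\}}$ is unbounded. ∎

### Proof of Theorem 2

We use the dilation of Rota (1962).

**Lemma 1.** *Let $\Gamma_1,\dots,\Gamma_N$ be convolutions with symmetric probability measures on $\mathbb T^n$. Put $P_0=I$ and $P_k=\Gamma_1^2\cdots\Gamma_k^2$. For real $f$ and $s_k\in[-1,1]$,*

$$
\Big\|\sum_ks_k(P_{k-1}-P_k)f\Big\|_p\le(p^*-1)\|f\|_p,\qquad\big\|\max_k|P_kf|\big\|_p\le p'\|f\|_p.
$$

*Proof.* Let $X_0$ be uniform, and let $Z_k$ have the law defining $\Gamma_k$, all independent. Each $X_k=X_0+Z_1+\dots+Z_k$ is uniform and independent of $(Z_1,\dots,Z_N)$. Therefore

$$M_k:=\mathbb E[f(X_0)\mid X_k,Z_{k+1},\dots,Z_N]=(\Gamma_1\cdots\Gamma_kf)(X_k).$$

The conditioning $\sigma$-fields decrease, so $M_N,\dots,M_0$ is a martingale ending in $f(X_0)$. Also $\mathbb E[M_k\mid X_0]=P_kf(X_0)$. Apply (F1) and Doob's inequality to this martingale, and then condition on $X_0$. ∎

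Take a partition $0=t_0<\dots<t_N=\sigma$. For $k=1,\dots,N$, raise the noise levels of features $1,\dots,n$ from $t_{k-1}$ to $t_k$, one feature at a time.

The step for feature $i$ multiplies the symbol by $\psi(t_k\xi_i)/\psi(t_{k-1}\xi_i)$. By (F2) and symmetry, this is the square of the characteristic function of a symmetric law. Give this step the sign $s_i$. By Lemma 1, the operator with symbol

$$
\sum_{k,i}s_i\big(\psi(t_{k-1}\xi_i)-\psi(t_k\xi_i)\big)\prod_{j<i}\psi(t_k\xi_j)\prod_{j>i}\psi(t_{k-1}\xi_j)
$$

has norm at most $p^*-1$. Since $\psi$ is $C^1$, this symbol tends to $\sum_is_im_{\{i\}}(\xi)$ as the mesh tends to zero. ∎

### Proof of Theorem 3

Functions may be complex in this proof. The constants in $\lesssim$ and $\asymp$ depend only on $\mu$ and the exponents. We write $X\lessapprox X'$ for $X\le C(1+\log R)^CX'$ with such a constant $C$. Transposing an operator replaces $Y$ by $-Y$, whose law is again regular with the same $R$.

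We have $|\psi(\xi)|^2=1-\xi^2+o(\xi^2)$ near zero, $|\psi|<1$ away from zero, and $|\psi(\xi)|\lesssim1/|\xi|$ by bounded variation. So $|\psi(\xi)|^2\le(1+c\xi^2)^{-1}$ for some $c>0$. This and a second moment computation give

$$
1-|\psi(\xi_1)|^2\gtrsim\min(1,\xi_1^2),\qquad|\phi(\xi)|^2\le\frac1{1+c|\xi|^2},\qquad|1-\phi(\xi)|\le\mathbb E|\xi\cdot Y|\le R|\xi|. \tag{2}
$$

Lemma 2 controls one noise level, and Lemma 3 controls a geometric sequence of levels. We then sum the integral (1).

**Lemma 2.** *In one dimension, write $A_t=A_t^{\{1\}}$ and $\dot A_t=t\,\partial_tA_t$. There are $\delta,C>0$, depending only on $p$ and $\mu$, such that*

$$\|A_t+z\dot A_t\|_{p\to p}\le1+Cb^2|z|^2\qquad(t>0,\ z\in\mathbb C,\ |z|\le\delta). \tag{3}$$

*Consequently $\|t\,\partial_tA_t^S\|_{p\to p}\lesssim R$ for all $n$, $S$ and $t$.*

*Proof.* By duality we may assume $p\ge2$. The signed measure $\nu=-d(y\rho)$ has Fourier transform $\xi\psi'(\xi)$. It satisfies

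$$\int d\nu=0,\qquad\int y\,d\nu=b,\qquad\int(1+|y|)^3\,d|\nu|<\infty.$$

Write $f_y=f(\cdot+ty)$, and put

$$u=A_tf=\int f_y\,d\mu,\qquad v=\dot A_tf=\int(f_y-u)\,d\nu,\qquad\mathcal E=\|f\|_p^p-\|u\|_p^p.$$

We will show that the decrease $\mathcal E$ caused by averaging pays for the perturbation $zv$.

*Step 1: pointwise inequalities.* Let $V(w)=|w|^{p/2-1}w$ and $J(w)=|w|^{p-2}\bar w$. For $w,w'\in\mathbb C$ and $M=\max(|w|,|w'|)$,

$$
\begin{gathered}
|w'|^p-|w|^p-p\operatorname{Re}[J(w)(w'-w)]\asymp M^{p-2}|w'-w|^2\asymp|V(w')-V(w)|^2,\\
|J(w')-J(w)|\lesssim M^{p-2}|w'-w|.
\end{gathered}\tag{4}
$$

These standard estimates follow by integrating the Hessian of $|w|^r$ along the segment from $w$ to $w'$, with $r=p$ and $r=p/2+1$. Both eigenvalues are comparable to $|w|^{r-2}$, and the modulus is at least $M/2$ on a quarter of the segment.

For a finite set $W\subset\mathbb C$, let $\Theta(W)=(\max_W|w|)^{p-2}(\operatorname{diam}W)^2$. A point of largest modulus is at distance at least $\frac12\operatorname{diam}W$ from some point of $W$. So (4) gives $\Theta(W)\lesssim(\operatorname{diam}V(W))^2$.

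*Step 2: $\mathcal E$ controls all translates.* Let $F=V(f)$. Integrate (4) with $w=u$ and $w'=f_y$. The linear term vanishes. Since a mean minimizes mean square distance,

$$
\mathcal E\gtrsim\int\|F_y-V(u)\|_2^2\,d\mu\ge\int\|F_y-A_tF\|_2^2\,d\mu=\sum_\xi\big(1-|\psi(t\xi)|^2\big)|\hat F(\xi)|^2.
$$

By (2), $|e^{\mathrm ity\xi}-1|^2\lesssim(1+y^2)(1-|\psi(t\xi)|^2)$. Hence $\|F_y-F\|_2^2\lesssim(1+y^2)\mathcal E$ for every real $y$. The triangle inequality, averaged over $\mu$, then gives $\|F-V(u)\|_2^2\lesssim\mathcal E$. By Step 1,

$$\int\Theta(\{u,f,f_y,f_{y'}\})\,dx\lesssim(1+y^2+y'^2)\,\mathcal E\qquad(y,y'\in\mathbb R). \tag{5}$$

*Step 3: expansion in $z$.* For $|z|\le1$, (4) gives

$$
\|u+zv\|_p^p\le\|u\|_p^p+p|z|\,\Big|\int J(u)v\,dx\Big|+C|z|^2\int\big(|u|^{p-2}|v|^2+|v|^p\big)dx.
$$

Insert $v=\int(f_y-u)\,d\nu$. Jensen's inequality and (5) bound the last integral by $C\mathcal E$. Likewise, (4) and (5) give $|\int(J(u)-J(f))v\,dx|\lesssim\mathcal E$. It remains to estimate

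$$\int J(f)v\,dx=\int\zeta\,d\nu,\qquad\text{where}\quad\zeta(y)=\int J(f)(f_y-f)\,dx.$$

*Step 4: $\zeta$ is nearly linear.* By translation invariance,

$$
d(y,y'):=\zeta(y+y')-\zeta(y)-\zeta(y')=\int\big(J(f_{-y'})-J(f)\big)(f_y-f)\,dx.
$$

So $|d(y,y')|\lesssim(1+y^2+y'^2)\mathcal E$ by (4) and (5). Direct substitution shows that

$$y\zeta(1)-\zeta(y)=\int_0^1d(y,w)\,dw-\int_0^yd(1,w)\,dw.$$

Thus $|\zeta(y)-y\zeta(1)|\lesssim(1+|y|)^3\mathcal E$, and $\int\zeta\,d\nu=b\,\zeta(1)+O(\mathcal E)$. Cauchy–Schwarz and (5) give $|\zeta(1)|\lesssim\|f\|_p^{p/2}\mathcal E^{1/2}$. Altogether,

$$
\|u+zv\|_p^p\le\|f\|_p^p-(1-C|z|)\mathcal E+C|b||z|\,\|f\|_p^{p/2}\mathcal E^{1/2}.
$$

For $C|z|\le\frac12$, maximizing the right side over $\mathcal E\ge0$ proves (3).

*Step 5: products.* Let $\Phi(z)$ apply $A_t+z\dot A_t$ in each variable of $S$. It is a polynomial in $z$ with $\Phi'(0)=t\,\partial_tA_t^S$. By Fubini's theorem and (3), $\|\Phi(z)\|_{p\to p}\le\exp(Cnb^2|z|^2)\lesssim1$ on the circle $|z|=\delta/R$. Cauchy's estimate gives $\|\Phi'(0)\|_{p\to p}\lesssim R$. ∎

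Now fix $S$ and write $A_t=A_t^S$. Let $G_t$ be the same operator for the standard Gaussian law.

**Lemma 3.** *Let $\frac12<\theta<\frac12\min(p,p')$. For all $r>0$ and $0<h\le1$, with $k$ ranging over $\mathbb Z$,*

$$\big\|\big((A_{2^kr}-G_{2^kr})f\big)_k\big\|_{L^p(\ell^2)}\lessapprox\|f\|_p, \tag{6}$$

$$\big\|\big((A_{2^kr(1+h)}-A_{2^kr})f\big)_k\big\|_{L^p(\ell^2)}\lessapprox\min(1,Rh)^\theta\,\|f\|_p. \tag{7}$$

*Proof.* By monotone convergence we may restrict $k$ to a finite set. For a sequence of operators $W=(W_k)$, let $N_q(W)$ be the norm of $(f_k)\mapsto(W_kf_k)$ on $L^q(\ell^2)$. Write $\mathbf A=(A_{2^kr})$, $\mathbf G=(G_{2^kr})$ and $Q_k=G_{2^kr}-G_{2^{k+1}r}$. Lemma 1 and Khintchine's inequality give

$$\|(Q_kf)_k\|_{L^q(\ell^2)}+\big\|\sup_k|G_{2^kr}f|\big\|_q\lesssim\|f\|_q\qquad(1<q<\infty).$$

*Step 1: decomposition.* Let $W$ be the sequence in (6) or in (7), and put $\lambda_k=2^kr|\xi_S|$. By (2), the symbol of $W_k$ is $O(R\min(\lambda_k,\lambda_k^{-1}))$. The symbol of $Q_k$ is $O(\min(\lambda_k,\lambda_k^{-1}))$.

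The symbols of the $Q_k$ sum to one unless $\xi_S=0$, and in that case the symbol of $W_k$ vanishes. Hence $(W_kf)_k=\sum_{j\in\mathbb Z}U_jf$, where $U_jf=(W_kQ_{k+j}f)_k$. As an operator from $L^q$ to $L^q(\ell^2)$, $U_j$ has norm $\lesssim N_q(W)$. For $q=2$, Plancherel's theorem also bounds this norm by $CR2^{-|j|/2}$.

Suppose that $p=2$, or that $p$ lies strictly between $2$ and some $q$ with $N_q(W)\lessapprox1$. Interpolation then gives $\gamma=\gamma(p,q)>0$ with

$$\|(W_kf)_k\|_{L^p(\ell^2)}\lessapprox\sum_j\min\big(N_p(W),R2^{-\gamma|j|}\big)\,\|f\|_p. \tag{8}$$

Since $N_2(W)\le2$, interpolation also gives $N_p(W)\lessapprox1$. The sum in (8) is therefore $\lessapprox1$.

*Step 2: proof of (6).* Step 1 proves (6) for $p=2$. Suppose that (6) holds at an exponent $q\le2$. Then $\|\sup_k|A_{2^kr}f|\|_q\lessapprox\|f\|_q$. By positivity, $\mathbf A$ has norm $\lessapprox1$ on $L^q(\ell^\infty)$. It is also a contraction on $L^1(\ell^1)$. So $N_{\tilde q}(\mathbf A)\lessapprox1$ for $\tilde q=2q/(q+1)$, and the same holds for $\mathbf G$. Step 1 now gives (6) for $\tilde q<p\le2$.

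The iterates of $q\mapsto2q/(q+1)$ decrease to $1$, so each $p\in(1,2]$ is reached in finitely many steps. By interpolation and duality, $N_q(\mathbf A)+N_q(\mathbf G)\lessapprox1$ for all $1<q<\infty$, uniformly in $r$. Thus (8) holds for both sequences and all $p$, and (6) follows.

*Step 3: proof of (7).* Let $W$ be the sequence in (7), and put $\tau=\min(1,Rh)$ and $\theta_0=\frac12\min(p,p')$. First let $p\le2$. By Lemma 2, $W$ has norm $\lesssim\tau$ on $L^p(\ell^p)$. By Step 2, it has norm $\lessapprox1$ on $L^p(\ell^\infty)$. Interpolation gives $N_p(W)\lessapprox\tau^{p/2}$.

By duality, $N_p(W)\lessapprox\tau^{\theta_0}$ for all $p$. The sum in (8) is then $\lessapprox\tau^{\theta_0}(1+\log(R/\tau))\lessapprox\tau^\theta$. ∎

**The upper bound.** Write $B_t=A_t^{S^c}$, and let $H_t$ be its Gaussian counterpart. By (1), it suffices to bound $\int_0^\sigma B_t\,dA_t$. With $t_m=\sigma2^{-m/2^l}$, define

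$$I_l=\sum_{m\ge0}B_{t_{m+1}}(A_{t_m}-A_{t_{m+1}}).$$

On each frequency, $I_l$ tends to the integral as $l\to\infty$. We estimate sums of products by

$$\Big|\Big\langle\sum_kW'_kW_kf,\varphi\Big\rangle\Big|\le\|(W_kf)_k\|_{L^p(\ell^2)}\,\|(W_k'^{\,\mathsf T}\varphi)_k\|_{L^{p'}(\ell^2)}.$$

Let $t'_m$ be the geometric mean of $t_m$ and $t_{m+1}$. Then

$$I_{l+1}-I_l=\sum_{m\ge0}(B_{t'_m}-B_{t_{m+1}})(A_{t_m}-A_{t'_m}).$$

Split this sum into the $2^l$ residue classes of $m$ modulo $2^l$. In each class, both factors have the form in (7), with $1+h=2^{2^{-l-1}}$ and hence $h\le2^{-l}$. Because $2\theta>1$,

$$\sum_{l\ge0}\|I_{l+1}-I_l\|_{p\to p}\lessapprox\sum_{l\ge0}2^l\min(1,R2^{-l})^{2\theta}\lesssim R.$$

It remains to bound $I_0$. Let $I_0^G$ be the same sum for the standard Gaussian law. The last display for that law, together with Theorem 2, gives $\|I_0^G\|_{p\to p}\lesssim1$. Abbreviate the index $\sigma2^{-m}$ to $m$. Summation by parts gives

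$$
I_0-I_0^G=\sum_{m\ge0}(B_{m+1}-H_{m+1})(A_m-A_{m+1})+\sum_{m\ge1}(H_{m+1}-H_m)(A_m-G_m)+H_1(A_0-G_0).
$$

Each sum pairs a sequence of type (6) with one of type (7) for $h=1$. The last term has norm at most $2$. Hence $\|I_0\|_{p\to p}\lessapprox1$, and $\kappa_p(\mathrm{EG})\lessapprox R$.

**The case $p=2$.** Fix $\xi$. Since $|m_S+m_{S^c}|=|1-\phi(\sigma\xi)|\le2$, it suffices to bound $m_S$ when $0<|\xi_S|\le|\xi_{S^c}|$. Put $\lambda=t|\xi_S|$. Lemma 2 and (2) give

$$|t\,\partial_t\phi(t\xi_S)|\lesssim R\min(1,\lambda),\qquad|\phi(t\xi_{S^c})|\lesssim\min(1,\lambda^{-1}).$$

By (1), $|m_S(\xi)|\lesssim R\int_0^\infty\min(\lambda,\lambda^{-1})\,d\lambda/\lambda\lesssim R$. Plancherel's theorem completes (a).

**The lower bound.** Let $k=\lfloor n/2\rfloor\ge2$. Let $\xi$ equal $1$ on a set $S$ of $k$ features, $-1$ on $k$ other features, and $0$ on any remaining one. By (1),

$$m_S(\xi)=-k\int_0^\sigma\psi'(t)\,\overline{\psi(t)}\,|\psi(t)|^{2k-2}\,dt,\qquad m_{S^c}(\xi)=\overline{m_S(\xi)}. \tag{9}$$

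Substitute $t=w/\sqrt k$. The integrand is at most $\mathbb E|Y_1|\,(1+cw^2/2)^{-1}$ in modulus, and it tends to $\mathrm ib\,e^{-w^2}$. So $m_S(\xi)/\sqrt k\to-\mathrm ib\sqrt\pi/2$. It follows that $|m_S(\xi)-m_{S^c}(\xi)|/\sqrt n\to\sqrt{\pi/2}\,|b|$. ∎

### Proof of Theorem 4

On the cube $\{\pm1\}^n$ with uniform measure, let $w_U(y)=\prod_{i\in U}y_i$. Define the Shapley operators by $\mathrm{Sh}_iw_U=w_U/|U|$ if $i\in U$, and $\mathrm{Sh}_iw_U=0$ otherwise. Put

$$\beta_{p,n}=\max_s\Big\|\sum_is_i\mathrm{Sh}_i\Big\|_{p\to p}.$$

This is nondecreasing in $n$. Let $a$ be principled, and assume $\kappa=\kappa_p(a)<\infty$.

*Step 1: a linear method on the cube.* Each $a_i$ is Lipschitz for the $L^p$ norm. It therefore extends to all real $L^p$ functions, and (P1), (P2) and the bound $\kappa$ persist. For a function $F$ on the cube, put

$$\iota_NF(x)=F(\operatorname{sgn}\sin Nx_1,\dots,\operatorname{sgn}\sin Nx_n).$$

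Let $E_N$ be conditional expectation given these signs, read as a function on the cube. Then $\iota_N$ is an isometry and $E_N$ is a contraction.

The map $F\mapsto(E_Na_i\iota_NF)_i$ is Lipschitz between finite-dimensional spaces. By Rademacher's theorem it has a derivative $(L_i)_i$ at some point. These linear maps have three properties:

1. $\|\sum_is_iL_i\|_{p\to p}\le\kappa$ for all $s$.
2. $L_iF=0$ if $F$ does not depend on coordinate $i$.
3. $\sum_iL_i=I-E_NA\,\iota_N$, where $Af=\mathbb Ef(\cdot+\Delta)$.

The spectrum of $\iota_NF$ lies in $N\mathbb Z^n$. Since $\Delta$ has a density, the Riemann–Lebesgue lemma gives $A\iota_NF\to\mathbb EF$ in $L^2$. Passing to a limit along a subsequence of $N$, we obtain maps with properties 1 and 2 and with $\sum_iL_iF=F-\mathbb EF$.

*Step 2: symmetrization.* Average the conjugates of $L_i$ by all sign changes of the cube. The three properties persist, and now $L_iw_U=c_i(U)w_U$. Here $c_i(U)=0$ for $i\notin U$, and $\sum_ic_i(U)=1$ for $U\ne\emptyset$.

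Next average over all relabellings of the features. This replaces $c_i(U)$ by the mean of $c_{\pi(i)}(\pi U)$ over permutations $\pi$, which equals $1/|U|$ for $i\in U$. Property 1 persists, so $\beta_{p,n}\le\kappa$.

*Step 3: the limit.* Fix $d_k=r_kF_k(r_1,\dots,r_{k-1})$ and signs $\eta_k$, for $1\le k\le m$. Realize $r_k$ as $w_{U_k}$, where $U_1,\dots,U_m$ are disjoint and $|U_k|=q^k$. Set $s_i=\eta_k$ on $U_k$.

Each character in $d_k$ is $w_U$, where $U$ is the union of $U_k$ and some earlier blocks. The operator $\sum_is_i\mathrm{Sh}_i$ multiplies it by $|U|^{-1}\sum_{i\in U}s_i$, which tends to $\eta_k$ as $q\to\infty$. Hence

$$\Big\|\sum\eta_kd_k\Big\|_p\le\Big(\lim_n\beta_{p,n}\Big)\Big\|\sum d_k\Big\|_p.$$

By (F1), the limit is at least $p^*-1$. Steps 1 and 2 applied to Gaussian Expected Gradients, together with Theorem 2, show that it is at most $p^*-1$. ∎

### Proof of Theorem 5

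By density in $C^{K+1}$, we may take $f$ to be a trigonometric polynomial. Let $r(z)=e^z-\sum_{k\le K}z^k/k!$ and $q(z)=r(z)/z$. The definitions give

$$\epsilon_K(\cdot,\Delta)=r(D)f,\qquad e_i(\cdot,\Delta)=-\Delta_i\partial_i\,q(D)f. \tag{10}$$

**(a)** Put $D'=(s\Delta)\cdot\nabla$. We must bound $D'q(D)f$ in terms of $r(D)f$ and $r(D')f$. Let $\omega(t)=(1-t)^K/K!$. Taylor's formula and integration by parts give $r=\Omega\varrho$, where

$$
\varrho(z)=\frac{z^{K+1}}{1-z},\qquad\Omega(z)=(1-z)\int_0^1\omega(t)e^{tz}dt=\frac1{K!}+\int_0^1(\omega+\omega')(t)\,e^{tz}dt.
$$

For imaginary $z\ne0$, the number $-z\int_0^1\omega e^{tz}dt=\int_0^1|\omega'|(1-e^{tz})\,dt$ has positive real part. Also $\Omega(0)>0$. So $\Omega$ has no zero on the imaginary axis, and it tends to $1/K!$ at infinity along that axis.

By Wiener's lemma, $\Omega$ and $1/\Omega$ are Fourier transforms of finite measures. Since $e^{tD}$ is a translation, $\Omega(D)^{\pm1}$ and $\Omega(D')^{\pm1}$ have norms bounded in terms of $K$ alone. It remains to show that

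$$\|D'D^K(1-D)^{-1}f\|_p\le C\big(\|\varrho(D)f\|_p+\|\varrho(D')f\|_p\big). \tag{11}$$

For imaginary $z,z'$, not both zero, let $\chi_j=z^jz'^{\,2K-j}/(z^{2K}+z'^{\,2K})$. Direct calculation gives

$$\frac{z'z^K}{1-z}=\chi_{2K-1}\,\varrho(z)+\frac{\chi_K-z\chi_{K-1}}{1-z}\,\varrho(z').$$

We evaluate this at $(z,z')=(\mathrm i\xi\cdot\Delta,\ \mathrm i\xi\cdot s\Delta)$. Each $\chi_j$ is homogeneous of degree zero and smooth away from the origin. Cut it off smoothly on a disc about the origin that contains none of the finitely many nonzero points arising from $f$. The identity then holds at every frequency of $f$, and (F3) applies with a bound independent of the disc.

Finally, $(1-D)^{-1}=\int_0^\infty e^{-t}e^{tD}dt$ is a contraction, and $D(1-D)^{-1}$ has norm at most $2$. This proves (11).

**(b)** Let $\Pi_i$ have symbol $\xi_i^2/|\xi|^2$, with value zero at $\xi=0$. For Gaussian offsets and $\xi\neq0$,

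$$\mathbb E[\xi_i\Delta_i\mid\xi\cdot\Delta]=\frac{\xi_i^2}{|\xi|^2}\,\xi\cdot\Delta.$$

Together with (10), this gives the identity $\mathbb E_\Delta e_i=-\Pi_i\,\mathbb E_\Delta\epsilon_K$.

By (1), Gaussian $\mathrm{EG}_i$ has symbol $(1-e^{-\sigma^2|\xi|^2/2})\,\xi_i^2/|\xi|^2$. Letting $\sigma\to\infty$ in Theorem 2 gives $\|\sum_is_i\Pi_i\|_{p\to p}\le p^*-1$, which proves the inequality.

For sharpness, note that the symbol of $f\mapsto\mathbb E_\Delta\epsilon_K$ is a Taylor remainder of $e^{-y}$ at $y=\sigma^2|\xi|^2/2$. It is nonzero for $\xi\ne0$. So every real trigonometric polynomial of mean zero occurs as $\mathbb E_\Delta\epsilon_K$, and the best constant on $n$ features is $\kappa_p(\Pi)$. The method $\Pi$ is principled for offsets uniform on $[0,2\pi]$. Theorem 4 gives $\kappa_p(\Pi)\ge\beta_{p,n}$, which tends to $p^*-1$. ∎
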